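# The Cost of Learning per Unit of Stock in a One-Warehouse Multistore System with Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warehouse holds $W$ units of a divisible product and supplies $N$ stores for $T$ periods. Shipments cannot be recalled, demand is i.i.d. over time with an unknown distribution, and only sales are observed. Published regret bounds for this one-warehouse multistore (OWMS) problem grow at least linearly in $N$. We ask how much of the value of the stock must be spent on learning when nothing is known about where the product sells. For cost parameters in a fixed range, we determine the minimax regret over all demand distributions with finite means, including its leading constant. If every store has margin $r$ and holding cost $h$, it equals
$$(1+o(1))\,(r+h)\,W\sqrt{\frac{2r\log N}{hT}}$$
as $N\to\infty$ with $\log N=o(T/\log^4T)$. An explicit formula covers unequal costs. The same formulas hold when demand is fully observed, so censoring does not change the leading constant.

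**Keywords:** inventory control • demand learning • one-warehouse multistore system • censoring • minimax regret

## 1. Introduction

A retailer that launches a seasonal product commits to a quantity before it knows where the product will sell. Demand may be spread over the whole chain or concentrated in a few stores, and some stores may never sell a unit. Sales reveal only whether the quantity on the shelf was wanted. Learning that a store can absorb a large quantity therefore requires sending one, and a mistaken shipment may stay on the shelf all season.

Bekci et al. (2023) formulate this problem as an OWMS system with censored demand. Their double binary search algorithm has regret $\tilde O(N\sqrt T)$ under regularity conditions on demand and on the shadow price of stock. This bound charges for every store, although the profit at stake is limited by the stock. When $W$ is of order $T$, the bound is uninformative once $N$ reaches $\sqrt T$. This suggests a question that, to our knowledge, has not been studied:

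*What does learning cost per unit of stock, when there are many stores and nothing is known about their demand?*

Our results assume divisible stock, demand that is i.i.d. over time with finite means, and cost parameters in a fixed range (Assumption 1). They are as follows.

1. **A bound proportional to the stock.** We propose the sell-out compounding (SOC) algorithm. For $\log(2N)\le T/\log^4T$, its regret is $O(W\sqrt{\log(2N)/T})$ for every demand distribution. It needs no density, no upper or lower bound on demand, no independence across stores, and no condition on the shadow price.

2. **The exact minimax constant.** Let store $i$ have margin $r_i$ and holding cost $h_i$. Define $\sigma_i$ and $A\ge0$ by
$$\sigma_i:=(r_i+h_i)\sqrt{r_i/h_i},\qquad \sum_{i=1}^N e^{-A/\sigma_i^2}=1. \tag{1}$$
As $N\to\infty$ with $\log N=o(T/\log^4T)$, the minimax regret is $(1+o(1))W\sqrt{2A/T}$, with or without censoring.

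3. **Two extensions.** Given a bound on mean demand, SOC has regret $O(N\sqrt T)$ with no logarithmic factor. If shipments must be whole units, the worst-case regret is of order $W$ whenever $T\le W\le NT$.

Section 2 reviews the literature and Section 3 gives the model. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, Section 6 gives the extensions, and Section 7 concludes.

## 2. Literature Review

Two streams of work bear on our question.

### 2.1. Inventory Control with Demand Learning

Huh and Rusmevichientong (2009) use sales to obtain a stochastic gradient of the newsvendor cost. They keep a target separate from the physical stock, an idea that Shi et al. (2016) extend to several products. For one store, the worst-case regret is of order $\sqrt T$ (Zhang et al. 2020). Regular distributions allow faster rates (Besbes and Muharremoglu 2013, Chen and Ma 2024).

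Logarithmic dependence on dimension is known when capacity is renewed each period. The closest precedent is Agarwal et al. (2010). They allocate $V$ divisible shares per period to $N$ dark pools with censored feedback and obtain regret $O(V\sqrt{T\log N})$. Unfilled orders in their model vanish at no cost. Guo et al. (2026) obtain logarithmic dependence on the number of products in a capacitated inventory system by cyclic mirror descent.

Hihat et al. (2023) and Pineci and Xu (2026) allow carryover and adversarial demand. Their bounds deteriorate as the probability of positive demand vanishes. Our setting has one stock for the whole season, permits stores with no demand, and asks for the leading constant.

### 2.2. One-Warehouse Multistore System

The model descends from Clark and Scarf (1960) and Jackson (1988). For known demand, Miao et al. (2022) and Chao et al. (2021) analyze Lagrangian policies. For unknown, censored demand, Miao et al. (2023) extend the $\tilde O(N\sqrt T)$ bound of Bekci et al. (2023) to several warehouses, again with linear dependence on $N$. Bekci et al. conjecture that $N\log T$ is the right order under their regularity assumptions. That conjecture concerns a smaller class of distributions, and we do not address it.

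We borrow several tools. The multiplicative update is that of Cesa-Bianchi et al. (2007), and the factor $\sqrt{2\log N}$ has the same origin as in prediction with expert advice (Cesa-Bianchi et al. 1997). The price update is dual descent (Balseiro et al. 2023). Holding a level fixed until it can safely be changed follows Hihat et al. (2023), and the comparison with an unlimited warehouse follows Bekci et al. (2023).

The main new device is a randomized rule for changing levels, under which carryover has no leading-order cost. We analyze it with a corrector of the kind used in stochastic approximation (Benveniste et al. 1990).

## 3. Model Description and Formulations

### 3.1. Model Primitives

The warehouse starts with $W>0$ units and is never replenished. The stores start empty. The nonnegative demand vectors $(D_{i,t})_{i\in[N]}$ are i.i.d. over $t\in[T]$ and have finite means $\mu_i$. Their coordinates may be dependent.

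Store $i$ has unit lost-sales cost $b_i$ and unit holding cost $h_i$. As in Bekci et al. (2023), $c_i$ is its unit shipment cost net of the warehouse's unit disposal cost $w$. Its *margin* is $r_i:=b_i-c_i$.

### 3.2. The Decision-Making Process

In period $t$, the firm raises the stock of store $i$ from $I_{i,t}$ to a real number $y_{i,t}\ge I_{i,t}$. It observes the sales $S_{i,t}:=\min(y_{i,t},D_{i,t})$, and $I_{i,t+1}=y_{i,t}-S_{i,t}$ carries over. Total shipments cannot exceed $W$.

Shipments equal sales plus final store stock. Hence the expected cost of a policy $\pi$ is $V^\pi=wW+T\sum_ib_i\mu_i-\Pi^\pi$, where
$$\Pi^\pi:=\mathbb E\Big[\sum_{i,t}\big((r_i+h_i)S_{i,t}-h_iy_{i,t}\big)-\sum_ic_iI_{i,T+1}\Big]. \tag{2}$$
We call $\Pi^\pi$ the profit.

### 3.3. Demand Learning and Regret

Let $\Pi^*$ be the optimal profit of a clairvoyant who knows the distribution. The regret and the minimax regret are
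$$\mathcal R(\pi):=\Pi^*-\Pi^\pi,\qquad \mathcal R^*:=\inf_\pi\sup_{\text{distributions}}\mathcal R(\pi).$$
The infimum is over possibly randomized policies that know $N$, $T$, $W$, and the costs, and that observe only sales.

### 3.4. Technical Assumption

**Assumption 1.** *For a fixed $M\ge1$, every store has $r_i,h_i\in[1/M,M]$ and $c_i\in[0,M]$.*

The letter $C$ denotes positive constants that depend only on $M$ and may change between occurrences. We write
$$\rho:=\frac WT,\qquad \theta_i:=\frac{h_i}{r_i+h_i},\qquad q_i(y):=\mathbb P(D_{i,t}\ge y),\qquad m_i(y):=\mathbb E\min(y,D_{i,t}).$$
Then $\theta_i\sigma_i=\sqrt{r_ih_i}$. By (1), $A$ lies between $\min_i\sigma_i^2\log N$ and $\max_i\sigma_i^2\log N$.

### 3.5. Base-Stock Benchmark

**Lemma 1.** *For each policy $\pi'$, which may know the distribution, there are deterministic levels $y_i^*\ge0$ such that $q_i(y_i^*)\ge\theta_i$,*
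$$\theta_iy_i^*\le m_i(y_i^*),\qquad \sum_im_i(y_i^*)\le\rho,$$
*and $\Pi^{\pi'}\le Tv$, where $v:=\sum_i\big((r_i+h_i)m_i(y_i^*)-h_iy_i^*\big)\le M\rho$.*

*Proof.* Let $\bar s_i$ and $\bar y_i$ be the time averages of $\mathbb ES_{i,t}$ and $\mathbb Ey_{i,t}$. Then $\sum_i\bar s_i\le\rho$, and $\bar s_i\le m_i(\bar y_i)$ by concavity. Choose $y_i'\le\bar y_i$ with $m_i(y_i')=\bar s_i$. By (2), the profit bound holds with $y'$ in place of $y^*$.

Put $y_i^*:=\min\big(y_i',\max\{y:q_i(y)\ge\theta_i\}\big)$. This preserves the bound, because $(r_i+h_i)m_i(y)-h_iy$ decreases where $q_i<\theta_i$. The remaining claims follow from $yq_i(y)\le m_i(y)\le y$. ∎

## 4. Proposed Algorithm for Censored Demand

### 4.1. The Algorithm and Its Performance

**4.1.1. Algorithm Overview.** Each store has a *weight* $z_{i,t}$, which is its desired stock level, and the warehouse posts a price $\lambda_t$. The last unit on the shelf earns $r_i-\lambda_t$ if the store sells out and loses $h_i$ otherwise. The weight compounds in proportion to this amount. The price keeps total sales on schedule.

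Three safeguards support this rule. A warm-up makes it unlikely that a store receives much more than it can sell. A congestion charge limits the sum of the weights. A store is closed while the price is so high that its profit, net of the price, may fail to be concave.

The main difficulty is that the physical level cannot follow the weight downward. With step size $\eta$, the relative gap between them is typically of order $\eta$, and the regret we seek is of order $\eta W$. Simply charging holding cost on the gap would therefore spoil the leading constant. We instead freeze the level until sales exceed a random fraction of it. The mean waiting time is then a Lipschitz function of the logarithm of the level, which makes the cost of the gap telescope.

**4.1.2. The Algorithm.** The inputs are shares $p_i>0$ with $\sum_ip_i\le1$, numbers $\ell_i\ge1$, and constants $\mathcal C_0,\varepsilon_0>0$. Set
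$$\eta_i:=\sqrt{\frac{2\ell_i}{r_ih_iT}},\qquad \eta:=\max_i\eta_i,\qquad \gamma:=\frac1{\sqrt T},\qquad \Gamma:=\max_i\frac{r_i}{\theta_i},$$
$$K:=\lceil\mathcal C_0\log T\rceil,\qquad n:=\lceil\log_2T\rceil,\qquad t_0:=nK+1.$$
Let the $U_{i,t}$ be uniform on $[1/8,1]$, independent of each other and of demand.

**Algorithm 1 (SOC).** If $\eta K>\varepsilon_0$, ship nothing. Otherwise, proceed as follows.

*Warm-up.* Start store $i$ at base-stock level $2^{-n}p_i\rho$ and run $n$ rounds of $K$ periods. Double its level after each round in which it sells out at least $\theta_iK/2$ times. Let $z_{i,t_0}=y_{i,t_0}$ be the resulting level. Declare all stores *open* and set $\lambda_{t_0}=0$.

*Main phase.* For $t=t_0,\dots,T$:

1. Stock each open store up to $y_{i,t}$. The others receive nothing and have $y_{i,t}=I_{i,t}$. Let $S_t$ be the total sales of the open stores. Put
$$g_{i,t}:=\begin{cases}(r_i+h_i-\lambda_t)\mathbf 1\{S_{i,t}=y_{i,t}\}-h_i&\text{if $i$ is open,}\\0&\text{otherwise.}\end{cases}$$
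2. Put $\chi_t:=\mathbf 1\{\sum_i\theta_iz_{i,t}>2\rho\}$ and $G_{i,t}:=g_{i,t}-\chi_t\Gamma\theta_i$. Update
$$z_{i,t+1}:=z_{i,t}(1+\eta_iG_{i,t}),\qquad \lambda_{t+1}:=\big(\lambda_t+\gamma(S_t/\rho-1)\big)^+.$$
3. If an open store has $S_{i,t}\ge U_{i,t}y_{i,t}$, *reset* its level to $y_{i,t+1}:=z_{i,t+1}$. Otherwise, keep its level.
4. Permanently *retire* a store that has been open for the last $K$ periods without a reset. Also retire a store that has been closed for the last $K$ periods and still holds stock.
5. Among the remaining stores, *close* an open store if $\lambda_{t+1}>r_i+h_i$. Reopen a closed store, at level $z_{i,t+1}$, if $\lambda_{t+1}\le r_i$.

If the warehouse cannot fill a period's requests, it ships its remaining stock in proportion to them and stops.

**Theorem 1.** *Under Assumption 1, one can choose $\mathcal C_0$ and $\varepsilon_0$, depending only on $M$, so that the following holds for all $N\ge1$, $T\ge2$, and $W>0$. If*
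$$\min(\rho,\mu_i)\le p_i\rho\,e^{\ell_i}\quad\text{for all }i, \tag{3}$$
*then*
$$\mathcal R(\pi^{\rm SOC})\le W\max_i\sigma_i\sqrt{\frac{2\ell_i}T}+CW\Big(\frac1{\sqrt T}+\frac{\max_i\ell_i\,\log^2T}T\Big). \tag{4}$$
*The choice $p_i=e^{-A/\sigma_i^2}$, $\ell_i=1+A/\sigma_i^2$ satisfies (3) for every demand distribution, and gives*
$$\mathcal R(\pi^{\rm SOC})\le W\sqrt{\frac{2A}T}+CW\Big(\frac1{\sqrt T}+\frac{\log(2N)\log^2T}T\Big). \tag{5}$$

### 4.2. Proof of Theorem 1

We choose $\mathcal C_0$ large and then $\varepsilon_0$ small. Define
$$R_0:=W(\gamma+\eta^2K^2),$$
which is at most a constant times the remainder in (4). If $\eta K>\varepsilon_0$, the regret is at most $MW\le MR_0/\varepsilon_0^2$, as required.

Assume from now on that $\eta K\le\varepsilon_0$. The constants below do not depend on $\varepsilon_0$. Since $\gamma\le M\eta$, the product $\gamma K$ is small, $t_0\le T$, and $nK\rho\le CR_0$.

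Fix a policy $\pi'$ and its levels $y^*$ from Lemma 1. Until the last step, we run the algorithm with an unlimited warehouse and the same $\rho$. Sums over $t$ range from $t_0$ to $T$. We write $\mathcal F_t$ for the history before the demands and uniforms of period $t$.

#### 4.2.1. Feasibility and Rare Events

**Lemma 2.** *On every sample path:*

*(i) $g_{i,t}\in[-h_i,r_i]$ and $\sum_i\theta_iz_{i,t}\le3\rho$.*

*(ii) An open store has $\frac78y_{i,t}\le(1-C\eta K)y_{i,t}\le z_{i,t}\le y_{i,t}$.*

*(iii) $|\lambda_{t+1}-\lambda_t|\le C\gamma$ and $\lambda_t\le C$.*

*(iv) All shipments are nonnegative.*

*Proof.* An open store has $0\le\lambda_t\le r_i+h_i$, which gives the range of $g_{i,t}$. The sum in (i) starts at or below $\rho$ and grows by a factor of at most $1+M\eta$ per period. It cannot grow while it exceeds $2\rho$. This proves (i).

Every sell-out causes a reset. Since the level was last set, the weight has therefore been multiplied by fewer than $K$ factors in $[1-C\eta,1]$. This proves (ii), and hence $S_t\le C\rho$. No store is open when $\lambda_t>2M$, so (iii) follows.

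Levels do not fall during the warm-up. At a reset, the leftover stock is at most $\frac78y_{i,t}\le(1-C\eta K)y_{i,t}\le z_{i,t+1}$. By (iii), a closed spell that ends in a reopening lasts at least $h_i/(C\gamma)>K$ periods. A store that reopens is thus empty, since otherwise it would have been retired. ∎

Define $a_i:=\max\{y\ge0:q_i(y)\ge\theta_i/4\}$, so that $y_i^*\le a_i$. Call period $t$ *brisk* for store $i$ if $D_{i,t}\ge a_i$ and $U_{i,t}\le1/4$. Periods are brisk independently, each with probability at least $\theta_i/28$. If the stock is at most $4a_i$, one brisk period resets an open store and four empty a closed one.

Let $\tau_i$ be the first period of the main phase in which $z_{i,t}>4a_i$ or store $i$ is retired, with $\tau_i=\infty$ if there is none. Put
$$Z_i:=\max_{t_0\le t\le T}z_{i,t},\qquad X_i:=(y_i^*+Z_i)\mathbf 1\{\tau_i\le T\}.$$
The stock of store $i$ never exceeds $Z_i$. In main-phase periods before $\tau_i$, it is at most $4a_i$.

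**Lemma 3.** *We have $\mathbb E\log^+(y_i^*/z_{i,t_0})\le\ell_i+C$ and $\sum_i\mathbb EX_i\le C\rho/T$.*

*Proof.* Fix a store. We drop its index, except in $\eta_i$.

Call a warm-up round at level $y$ misleading if $q(y)\ge\theta$ and the level is not doubled, or if $q(y)<\theta/4$ and it is doubled. By Hoeffding's inequality, a round misleads with conditional probability at most $e^{-K\theta^2/8}\le T^{-4}$. With probability at least $1-T^{-3}$, no round misleads, and then
$$\min(y^*,p\rho)\le z_{t_0}\le\max(2a,p\rho/T). \tag{6}$$
In every case, $p\rho/(2T)\le z_{t_0}\le p\rho$. Lemma 1 and (3) give $\theta y^*\le p\rho e^\ell$, and the first claim follows.

For the second claim, put $B:=\max(2a,z_{t_0})$ and consider three cases.

*Case 1: $Z>2B$.* Choose $\beta=\beta(M)>0$ such that
$$\tfrac\theta4e^{\beta r}+\big(1-\tfrac\theta4\big)e^{-\beta h}\le1.$$
This is possible because the derivative of the left side at $\beta=0$ is $-3h/4$. Let $k:=\beta/\eta_i$.

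While $z_t>B$, an open store sells out with probability below $\theta/4$, and any other store has $G_t\le0$. Since $(1+\eta_iG_t)^k\le e^{\beta G_t}$, the process $z_t^k$ is a supermartingale during each excursion above $B$.

An excursion starts at a value of at most $1.2B$. By the maximal inequality, its peak exceeds $xB$ with conditional probability at most $(1.2/x)^k$. The peak therefore exceeds $2B$ with probability at most $0.6^k$, and its expectation on that event is at most $4B\cdot0.6^k$.

Because $k\ge\beta K/\varepsilon_0$, we have $0.6^k\le T^{-3}$. Sum over the possible starting periods, in each of which $B\le z_t$. This case contributes at most $T^{-2}y^*+4T^{-3}\sum_t\mathbb Ez_t$ to $\mathbb EX$.

*Case 2: $Z\le2B$ and $z_{t_0}>2a$.* Here $X\le3z_{t_0}$. By (6), the contribution is at most $6p\rho/T$.

*Case 3: $Z\le2B$ and $z_{t_0}\le2a$.* Here $Z\le4a$, so $X>0$ requires retirement. The $K$ periods $t,\dots,t+K-1$ that trigger it contain fewer than four brisk periods. For fixed $t$, that event is independent of $\mathcal F_t$ and has probability at most $T^{-4}$.

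The weight of such a store never rises after $t$. Thus $Z\le\sum_{s\le t}z_s$, and this bound is $\mathcal F_t$-measurable. The contribution is at most $T^{-3}(y^*+\sum_s\mathbb Ez_s)$.

Finally, sum over stores, using $\sum_ip_i\le1$, $\sum_iy_i^*\le C\rho$, and Lemma 2(i). ∎

Let $\mathcal T_i$ be the set of periods $t<T$ such that store $i$ is open at $t$ and closed at $t+1$. Let $J:=\sum_{i,t}y_{i,t}\mathbf 1\{i\text{ is not open at }t\}$.

**Lemma 4.** *We have $\sum_{t\in\mathcal T_i}z_{i,t}\le C\gamma\sum_tz_{i,t}$ on every path, and $\mathbb EJ\le CR_0$.*

*Proof.* For $t\in\mathcal T_i$, let $s\le t$ be the last period with $\lambda_s\le r_i$. Lemma 2(iii) gives $t-s\ge1/(C\gamma)$. Throughout $s+1,\dots,t$, the store is open and its weight is nonincreasing. These intervals belong to different open spells, so they are disjoint. This proves the first claim.

Periods from $\tau_i$ onward contribute at most $TX_i$ to $J$. A closed spell that begins at $t+1<\tau_i$ starts with stock at most $\min(4a_i,\frac87z_{i,t})$. Four brisk periods remove this stock, and they take at most $112/\theta_i$ periods in conditional expectation. Hence $\mathbb EJ\le C\gamma W+T\sum_i\mathbb EX_i\le CR_0$. ∎

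#### 4.2.2. Regret of the Weights

**Lemma 5.**
$$\mathbb E\sum_{i,t}g_{i,t}(y_i^*-z_{i,t})\le W\max_i\sigma_i\sqrt{\frac{2\ell_i}T}+CR_0-\frac{\Gamma\rho}2\,\mathbb E\sum_t\chi_t.$$

*Proof.* Put $\alpha_i:=\eta_i-\eta_i^2(r_i-h_i)/2$ and
$$\Phi_i(z):=\frac z{\eta_i}-\frac{y_i^*}{\alpha_i}\log z.$$
For $g\in[-h_i,r_i]$, we have $g^2\le(r_i-h_i)g+r_ih_i$. Consequently,
$$\log(1+\eta_ig)\ge\alpha_ig-\eta_i^2r_ih_i/2-C\eta_i^3.$$
When $\chi_t=0$, this gives
$$\Phi_i(z_{i,t+1})-\Phi_i(z_{i,t})\le g_{i,t}(z_{i,t}-y_i^*)+y_i^*\big(\eta_ir_ih_i/2+C\eta^2\big).$$

When $\chi_t=1$, a first-order expansion bounds the same increment by $G_{i,t}(z_{i,t}-y_i^*)+C\eta y_i^*$. In that case, $\sum_i\theta_i(z_{i,t}-y_i^*)>\rho$. The increments therefore sum over $i$ to at most $\sum_ig_{i,t}(z_{i,t}-y_i^*)-\Gamma\rho/2$.

If $y_i^*>0$, then $\Phi_i$ is minimized at $\eta_iy_i^*/\alpha_i\le ey_i^*$. If $y_i^*=0$, its infimum is zero. In both cases,
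$$\Phi_i(z_{i,t_0})-\inf\Phi_i\le\frac{z_{i,t_0}}{\eta_i}+\frac{y_i^*}{\alpha_i}\log^+\frac{y_i^*}{z_{i,t_0}}.$$

Now telescope and apply Lemma 3. Using $1/\alpha_i\le1/\eta_i+C$, $1/\eta_i\le C\sqrt T$, and $\ell_i\le CT\eta^2$, we obtain
$$\mathbb E\sum_{i,t}g_{i,t}(y_i^*-z_{i,t})+\frac{\Gamma\rho}2\mathbb E\sum_t\chi_t\le\sum_iy_i^*\Big(\frac{\ell_i}{\eta_i}+\frac{T\eta_ir_ih_i}2\Big)+CR_0.$$
The bracket equals $\theta_i\sigma_i\sqrt{2\ell_iT}$, and $\sum_i\theta_iy_i^*\le\rho$. ∎

#### 4.2.3. Cost of Carryover

The next lemma shows that the gap between level and weight has only a lower-order cost.

**Lemma 6.**
$$\mathbb E\sum_{i,t}g_{i,t}(z_{i,t}-y_{i,t})\le CR_0+C\eta K\rho\,\mathbb E\sum_t\chi_t.$$

*Proof.* Fix a store and drop its index, except in $\eta_i$ and $\mathcal T_i$. Periods from $\tau$ onward contribute at most $CTX$. If $a=0$, then $\tau=t_0$ and there are no other periods, so assume $a>0$.

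The reset probability at level $y$ is $\varphi(y):=\mathbb P(D\ge Uy)$. It is at least $\theta/28$ on $(0,4a]$. It is also $8/7$-Lipschitz in $\log y$, because $\log U$ has density at most $8/7$. Therefore,
$$f(y):=\frac1{\varphi(\min(y,4a))}-1$$
satisfies
$$0\le f\le C,\qquad |f(y)-f(y')|\le C|\log(y/y')|. \tag{7}$$

Let $o_t$ indicate that $t<\tau$ and the store is open, with $o_{T+1}:=0$. For an open store, let $j_t<K$ be the number of periods already spent at its level since that level was last set to the weight. Also write
$$\bar g_t:=\mathbb E[g_t\mid\mathcal F_t]=(r+h-\lambda_t)q(y_t)-h.$$
We collect errors in
$$\mathcal E:=\sum_t\big(\eta^2K^2+\gamma+\eta K\chi_t\big)z_t.$$

*Step 1: The gap is proportional to the age $j_t$.* If $o_t=1$, then
$$z_t=y_t\prod_{s=t-j_t}^{t-1}\big(1-\eta_i(h+\chi_s\Gamma\theta)\big).$$
For these $s$, we have $y_t=y_s\le\frac87z_s$. Expanding the product gives
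$$|y_t-z_t-\eta_ihj_ty_t|\le C\eta^2K^2z_t+C\eta\sum_{s=t-j_t}^{t-1}\chi_sz_s.$$
Each $s$ occurs for at most $K$ values of $t$. Hence
$$\mathbb E\sum_to_tg_t(z_t-y_t)\le-\eta_ih\,\mathbb E\sum_to_tj_ty_t\bar g_t+C\,\mathbb E\mathcal E. \tag{8}$$

*Step 2: The age can be replaced by $f(y_t)$.* Let $H_t=H_t'=0$ when $o_t=0$. When $o_t=1$, define
$$H_t:=\frac{j_ty_t\bar g_t}{\varphi(y_t)},\qquad H_t':=\mathbf 1\{\text{no reset in period }t\}\frac{(j_t+1)y_t\bar g_t}{\varphi(y_t)}.$$
Then
$$\mathbb E[H_t'-H_t\mid\mathcal F_t]=o_t\big(f(y_t)-j_t\big)y_t\bar g_t.$$
Since $H_{t_0}=H_{T+1}=0$, we have $\sum_t(H_t'-H_t)=\sum_t(H_t'-H_{t+1})$. The last sum has three kinds of term.

- If $o_t=0$, the term is zero, because a reopened store has age zero.
- If $o_t=o_{t+1}=1$, both quantities vanish after a reset. Without a reset, they differ only through the price, and hence by at most $C\gamma Kz_t$.
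- If $o_t=1$ and $o_{t+1}=0$, the term has absolute value at most $CKz_t$. This requires $t\in\mathcal T_i$, $t=\tau-1$, or $t=T$.

Lemma 4 and $\eta K\le1$ now give
$$\eta_i\Big|\mathbb E\sum_to_t\big(f(y_t)-j_t\big)y_t\bar g_t\Big|\le C\,\mathbb E[\mathcal E+X+z_T]. \tag{9}$$

*Step 3: The resulting sum telescopes.* Let $\Psi(z):=\int_0^zf(u)\,du$, so that $0\le\Psi(z)\le Cz$. For $t<\tau$, (7) and Lemma 2(ii) give
$$\begin{aligned}\Psi(z_{t+1})-\Psi(z_t)&=\eta_if(z_t)z_tG_t+O(\eta^2z_t)\\&=\eta_io_tf(y_t)y_tg_t+O\big((\eta^2K+\eta\chi_t)z_t\big),\end{aligned}$$
with constants that depend only on $M$. Summing and taking expectations yields
$$-\eta_i\,\mathbb E\sum_to_tf(y_t)y_t\bar g_t\le C\,\mathbb E[z_{t_0}+\mathcal E]. \tag{10}$$

By (8)–(10), the store contributes at most $C\,\mathbb E[\mathcal E+TX+z_{t_0}+z_T]$. Summing over stores with Lemmas 2 and 3 completes the proof. ∎

#### 4.2.4. Combining the Bounds

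Define the one-period profit net of the price,
$$L_{i,t}(y):=(r_i+h_i-\lambda_t)\min(y,D_{i,t})-h_iy.$$
The price is $\mathcal F_t$-measurable, so Lemma 1 gives $\mathbb E[\sum_iL_{i,t}(y_i^*)+\lambda_t\rho]\ge v$. Allowing for the warm-up, we get
$$\Pi^{\pi'}\le\mathbb E\sum_t\Big(\sum_iL_{i,t}(y_i^*)+\lambda_t\rho\Big)+CR_0. \tag{11}$$

The price update satisfies $\lambda_{t+1}^2\le\lambda_t^2+2\gamma\lambda_t(S_t/\rho-1)+C\gamma^2$. Hence $\sum_t\lambda_t(S_t-\rho)\ge-C\gamma W$. The final store stock totals at most $C\rho+J$. By (2) and Lemma 4, the profit with an unlimited warehouse satisfies
$$\Pi^{\rm unlim}\ge\mathbb E\sum_t\Big(\sum_{i\text{ open}}L_{i,t}(y_{i,t})+\lambda_t\rho\Big)-CR_0. \tag{12}$$

We compare (11) and (12) store by store.

- For an open store, $L_{i,t}$ is concave, so $L_{i,t}(y_i^*)-L_{i,t}(y_{i,t})\le g_{i,t}(y_i^*-y_{i,t})$.
- For a closed store, $\lambda_t>r_i$, so $L_{i,t}(y_i^*)\le0$.
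- For a retired store, $L_{i,t}(y_i^*)\le MX_i$.

Add Lemmas 5 and 6. For small $\varepsilon_0$, the negative congestion term in Lemma 5 absorbs the positive one in Lemma 6. Together with Lemma 3, this gives
$$\Pi^{\pi'}-\Pi^{\rm unlim}\le W\max_i\sigma_i\sqrt{2\ell_i/T}+CR_0. \tag{13}$$

It remains to restore the warehouse constraint. The price update and Lemma 2(iii) give
$$\sum_tS_t\le\rho T+\rho\lambda_{T+1}/\gamma\le W+C\gamma W.$$
Total shipments $Q$ in the unlimited run are at most $nK\rho+\sum_tS_t+2J+C\rho$. Therefore, $\mathbb E(Q-W)^+\le CR_0$.

The real run omits exactly $(Q-W)^+$ units of these shipments. Its stores never hold more than their unlimited counterparts, so its holding and shipment costs are no larger. The sales lost at each store are at most the shipments that it misses. The constraint thus costs at most $2M\,\mathbb E(Q-W)^+\le CR_0$.

Taking the supremum over $\pi'$ proves (4). With the stated inputs, $\sigma_i\sqrt{2\ell_i}\le\sqrt{2A}+C$ and $\ell_i\le C\log(2N)$, which gives (5). ∎

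## 5. Lower Bounds and the Minimax Regret

**Theorem 2.** *Under Assumption 1, the following bounds hold even for policies that observe all past demand.*

*(i) If $N\to\infty$ and $\log N=o(T)$, then $\mathcal R^*\ge(1-o(1))W\sqrt{2A/T}$.*

*(ii) For all $N$ and all $T\ge C$, we have $\mathcal R^*\ge W/(C\sqrt T)$. Distributions with $D_{i,t}\le\rho/N$ suffice for this bound.*

*Proof of (i).* We hide one profitable store among stores that can at best break even. Fix $\delta\in(0,1)$ and put
$$l_i:=\frac A{\sigma_i^2},\qquad p_i:=e^{-l_i},\qquad d_i:=\frac{(1-\delta)\rho}{\theta_i},\qquad \Delta_i:=(1-\delta)\sqrt{\frac{2\theta_i(1-\theta_i)l_i}T}.$$
Uniformly in $i$, the number $l_i$ is of order $\log N$ and $\Delta_i\to0$.

Draw an index $i^*$ with law $(p_i)$. Given $i^*$, demands are independent across stores, $D_{i,t}\in\{0,d_i\}$, and
$$\mathbb P(D_{i,t}=d_i)=\theta_i+\Delta_i\mathbf 1\{i=i^*\}.$$
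The quantity
$$\omega:=(r_i+h_i)\Delta_id_i=(1-\delta)^2\rho\sqrt{2A/T}$$
does not depend on $i$.

*The clairvoyant's profit.* Ship a lot of size $d_{i^*}$ whenever store $i^*$ is empty and a full lot remains. Each stocked period has expected profit $\omega$. There are $\lfloor\theta_{i^*}T/(1-\delta)\rfloor$ lots. By Chebyshev's inequality, they last the whole season with probability $1-o(1)$. The terminal cost is at most $C\rho=o(\omega T)$. Thus $\Pi^*\ge(1-o(1))\omega T$.

*The learner's profit.* For any policy, set $u_{i,t}:=\min(y_{i,t}/d_i,1)$. Equation (2) and the fact that sales cannot exceed $W$ give, on average over $i^*$,
$$\mathbb E\,\Pi^\pi\le\omega\sum_t\mathbb Eu_{i^*,t},\qquad \sum_{i,t}\mathbb Eu_{i,t}\le\frac T{1-\delta}. \tag{14}$$

Let $\Lambda_{i,t}$ be the likelihood ratio of store $i$'s demands before period $t$, for success probability $\theta_i+\Delta_i$ against $\theta_i$. Put $\bar\Lambda_t:=\sum_ip_i\Lambda_{i,t}$. The posterior probability that $i^*=i$ is $\xi_{i,t}:=p_i\Lambda_{i,t}/\bar\Lambda_t$.

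Let $x:=1/\log N$. The variable $\bar\Lambda_t$ is the density of the demand history relative to the law with no profitable store. Hence $\mathbb P(\bar\Lambda_t\le x)\le x$, and
$$\mathbb P(\xi_{i^*,t}>x)\le x+\mathbb P\big(\log\Lambda_{i^*,t}>l_{i^*}+2\log x\big).$$
Given $i^*=i$, the variable $\log\Lambda_{i,t}$ is a sum of at most $T$ i.i.d. terms. Its variance is $O(l_i)$, and its mean is at most
$$(1+o(1))\frac{T\Delta_i^2}{2\theta_i(1-\theta_i)}=(1+o(1))(1-\delta)^2l_i.$$
Since $|\log x|=o(l_i)$, Chebyshev's inequality gives $\mathbb P(\xi_{i^*,t}>x)=o(1)$, uniformly in $t$.

The levels depend only on past demands and independent randomization. Conditioning on these gives
$$\mathbb Eu_{i^*,t}\le x\sum_i\mathbb Eu_{i,t}+\mathbb P(\xi_{i^*,t}>x).$$
By (14), the learner's average profit is at most $o(\omega T)$, uniformly over policies. Its worst-case regret is therefore at least $(1-o(1))(1-\delta)^2W\sqrt{2A/T}$. Let $\delta\downarrow0$.

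*Proof of (ii).* We apply the usual two-point newsvendor argument at each store. Put $d:=\rho/N$ and $\Delta:=\epsilon/\sqrt T$, with $\epsilon=\epsilon(M)$ small. Draw independent fair signs $\zeta_i$. Given the signs, let demands be independent, with $D_{i,t}\in\{0,d\}$ and $\mathbb P(D_{i,t}=d)=\theta_i+\zeta_i\Delta$.

Stocking $d$ at every store with a positive sign is feasible. On average, it earns at least $\frac12\Delta dT\sum_i(r_i+h_i)-M\rho$.

With $u_{i,t}:=\min(y_{i,t}/d,1)$, the learner earns at most $\Delta d\sum_{i,t}(r_i+h_i)\mathbb E[\zeta_iu_{i,t}]$. By Pinsker's inequality, the laws of the history under $\zeta_i=\pm1$ are within total variation $1/2$. Thus $\mathbb E[\zeta_iu_{i,t}]\le1/4$.

The average regret is at least $\epsilon W/(2M\sqrt T)-MW/T$, which proves the claim for $T\ge C$. ∎

**Corollary 1.** *Under Assumption 1, the following statements hold with or without censoring.*

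*(i) If $N\to\infty$ and $\log N=o(T/\log^4T)$, then*
$$\mathcal R^*=(1+o(1))\,W\sqrt{2A/T}.$$

*(ii) If $T\ge C$ and $\log(2N)\le T/\log^4T$, then $\mathcal R^*$ is within a factor $C$ of $W\sqrt{\log(2N)/T}$.*

*Proof.* The upper bounds follow from (5), and the lower bound in (i) is Theorem 2(i). That result also gives the lower bound in (ii) once $N$ and $T$ exceed a constant depending on $M$. Theorem 2(ii) covers the remaining values of $N$. ∎

For equal costs, let $\kappa:=r/(r+h)$ be the newsvendor critical fractile. In the regime of Corollary 1(i), the worst-case share of the stock's total margin that is lost to learning is
$$\frac{\mathcal R^*}{rW}=(1+o(1))\sqrt{\frac{2\log N}{\kappa(1-\kappa)\,T}}.$$
The coefficient is smallest at $h=r$, so lowering the holding cost below the margin makes the worst case more expensive. Cheap shelf space makes rare, large demands worth serving, and these are slow to learn.

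## 6. Extensions

### 6.1. A Known Bound on Mean Demand

**Corollary 2.** *Suppose that Assumption 1 holds and that $\mu_i\le\bar\mu$ for all $i$, where $\bar\mu>0$ is known. For all $N\ge1$, $T\ge2$, and $W>0$, SOC with suitable inputs has regret at most $CN\bar\mu\sqrt T$.*

*Proof.* Run SOC with stock $W':=\min(W,NT\bar\mu)$. The levels of Lemma 1 satisfy $\sum_im_i(y_i^*)\le W'/T$, so the proof of Theorem 1 applies against the original clairvoyant.

Put $\nu:=NT\bar\mu/W'\ge1$, $p_i:=1/N$, and $\ell_i:=1+\log\nu$. Then (3) holds with $\rho=W'/T$. By (4), the regret is at most
$$\frac{CW'(1+\log\nu)}{\sqrt T}=CN\bar\mu\sqrt T\,\frac{1+\log\nu}\nu\le CN\bar\mu\sqrt T.\qquad∎$$

Under Assumption 1, this removes the logarithmic factors, density bounds, positive minimum demand, and shadow-price condition from Theorem 1 of Bekci et al. (2023). It also covers discrete and heavy-tailed demand. By Theorem 2(ii), the order is optimal over this class when $W=NT\bar\mu$.

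### 6.2. Indivisible Units

SOC tests stores with very small shipments. A guarantee for all distributions requires this freedom.

**Proposition 1.** *Suppose that Assumption 1 holds, shipments are whole units, and only sales are observed. If $T\le W\le NT$, every policy has worst-case regret at least $W/(4M)$.*

*Proof.* Give each of $\lfloor W/T\rfloor$ stores a constant demand of zero or one, independently and with equal probabilities. The other stores have no demand. The clairvoyant meets all demand without holding cost.

Let $t_i$ be the first period in which one of the chosen stores receives stock, with $t_i=T+1$ if it never does. This time is independent of that store's type. The policy loses at least $r_i(t_i-1)$ if the demand is one and at least $h_i(T+1-t_i)$ if it is zero. Its expected loss is therefore at least $T/(2M)$ at each chosen store, and there are at least $W/(2T)$ of them. ∎

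## 7. Conclusion

For divisible stock, i.i.d. demand, and costs in a fixed range, the worst-case cost of learning is asymptotically $\sqrt{2A/T}$ per unit of stock when $N\to\infty$ and $\log N=o(T/\log^4T)$. The network enters only through the number $A$ in (1), which is of order $\log N$. Observing lost sales does not improve this constant.

Several questions remain. For fixed $N$, we determine the order of the minimax regret but not its constant. The regime in which $\log N$ is comparable to $T$ is open, and censoring may matter there. We have not optimized the remainder constants or tested SOC numerically, so its performance over short seasons needs separate study. It would also be useful to know whether a similar formula holds with several warehouses.
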